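\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\pair}{\mathcal{P}}
\newcommand{\bx}{\mathcal{K}}
\newcommand{\e}{\varepsilon}

\title{\bfseries Short Proofs of Two Theorems on Robust Strictly Positive Real\\
Synthesis for Interval Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs, checkable by hand, of two theorems of Xu, Dou, Ji, Xiong, Wang and Yu on common strictly positive real (SPR) numerators. First, in each order $n\ge10$ there is a monic Hurwitz interval family, with rational endpoints and nondegenerate nonleading intervals, for which no nonzero real numerator of degree at most $n$ gives nonnegative real parts on the imaginary axis. One construction treats all these orders, and the obstruction reduces to an identity among five linear forms with one-digit coefficients. Second, a Hurwitz interval family of order $n\ge1$ with positive coefficients has a common SPR numerator of degree $n$ if every interior interval has lower-to-upper endpoint ratio at most $1/10$. The original theorem required the ratio $10^{-5}$.
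\end{abstract}

\section{Introduction}\label{sec:intro}

Convergence proofs in adaptive control and identification often need a transfer function $b/a$ to be strictly positive real (SPR) when the denominator $a$ is known only to lie in some family~\cite{DB,ADKKM}. The robust synthesis problem is to find one numerator $b$, of the same degree as the denominators, that serves the whole family.

For an interval family, four vertex polynomials decide stability~\cite{Kh}, and they also decide whether a given numerator works~\cite{ADKKM}. Stability has long been known to guarantee a numerator up to order four~\cite{ADKKM,WY}. Xu, Dou, Ji, Xiong, Wang and Yu~\cite{Xu} showed that this guarantee fails in every order $n\ge10$, and that it holds in all orders when the interior intervals are very wide. Their counterexample involves parameters such as $1-10^{-300}$. It is certified by exact elimination in a $12\times11$ rational matrix and carried to higher orders by induction. The same authors later showed that ten is the first order of failure for monic families, and nine when the leading coefficient may vary~\cite{Sharp}. The negative part of that work starts from an order-nine family with integer endpoints and propagates it to higher orders. Independently, Xin and Pan~\cite{XP} adapted the example and the matrix certificate of~\cite{Xu} to order nine.

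This paper reproves both theorems of~\cite{Xu} in full.
\begin{enumerate}
\item[(1)] \emph{Counterexamples for $n\ge10$ (Theorem~\ref{thm:neg}).} The endpoints are essentially powers of a small parameter, arranged symmetrically in degrees $0,\dots,9$. In the limit, five low-frequency tests force one central coefficient of the numerator to be nonpositive. High-frequency tests do the same for the other, and one more test makes their sum nonnegative. No machine computation and no degree lifting are needed.
\item[(2)] \emph{Synthesis for Hurwitz families with interior endpoint ratios at most $1/10$ (Theorem~\ref{thm:pos}).} We prescribe the zeros of the even and odd parts of the numerator instead of its coefficients. Positivity between consecutive zeros then follows from the monotonicity of one rational function. This replaces the two stability-margin regimes, the $C^1$ and coefficient-tail estimates, the convexity argument and the boundary discriminants of~\cite{Xu}. It also raises the admissible ratio from $10^{-5}$ to $1/10$.
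\end{enumerate}

Several ideas are taken from~\cite{Xu}. In~(1), these are the period-four pattern of wide and narrow intervals on separated scales, the placing of tests near almost coincident zeros, and the use of a positive linear dependence. The varying index set $\{0,1,4,5,8,9\}$ appears in~\cite{Sharp}, and coefficient reversal is used in~\cite{Xu,Sharp,XP}. In~(2), the frequency bands, the reference ratios $l_{i+1}/u_{i+2}$ and the appeal to Brouwer's theorem come from~\cite{Xu}. No result of these three papers is assumed.

Section~\ref{sec:problem} fixes notation, proves the one lemma that the two proofs share, and states the theorems. Sections~\ref{sec:neg} and~\ref{sec:pos} prove them, and Section~\ref{sec:conclusion} records what is left open.

\section{Problem Formulation and Main Results}\label{sec:problem}

A \emph{box} of order $n$ is a family
\begin{equation}\label{eq:box}
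\bx=\Bigl\{a(s)=\sum_{j=0}^n a_js^j:\ l_j\le a_j\le u_j\Bigr\},\qquad 0<l_j\le u_j<\infty .
\end{equation}
A polynomial is \emph{Hurwitz} if all its zeros have negative real part, and a box is Hurwitz if all its members are. For an integer $i$, let $a^{(i)}\in\bx$ have coefficient $l_j$ when $j\equiv i,i+1\pmod4$ and $u_j$ otherwise. These are the four \emph{Kharitonov vertices}.

For a real polynomial $a$, write $a(\ii\omega)=E_a(t)+\ii\omega O_a(t)$ with $t=\omega^2$, so that
\[
E_a(t)=\sum_k a_{2k}(-t)^k,\qquad O_a(t)=\sum_k a_{2k+1}(-t)^k .
\]
If $a$ is Hurwitz and $b$ is real, then $\Ree[b(\ii\omega)/a(\ii\omega)]$ has the sign of the \emph{pairing}
\begin{equation}\label{eq:pair}
\pair_{a,b}(t)=E_a(t)E_b(t)+tO_a(t)O_b(t)=\Ree\bigl[b(\ii\omega)\overline{a(\ii\omega)}\bigr].
\end{equation}

Besides Brouwer's fixed-point theorem, we use two classical facts about a polynomial $a$ of degree $n\ge2$ with positive coefficients; see~\cite{Holtz}. Coefficients with out-of-range indices are zero.
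\begin{itemize}
\item \emph{Hermite--Biehler theorem.} The polynomial $a$ is Hurwitz if and only if there are $0<r_1<r_2<\dots<r_{n-1}$ with
\begin{equation}\label{eq:factor}
E_a(t)=a_0\prod_{j\text{ odd}}(1-t/r_j),\qquad O_a(t)=a_1\prod_{j\text{ even}}(1-t/r_j).
\end{equation}
\item \emph{Routh's reduction.} If $a$ is Hurwitz and $c=a_0/a_1$, then $d_{2k}=a_{2k+1}$ and $d_{2k-1}=a_{2k}-ca_{2k+1}$ define a Hurwitz polynomial $d$ of degree $n-1$ with positive coefficients.
\end{itemize}

Put
\[
x_j=x_j(a)=a_{j-1}/a_{j+1}\qquad(1\le j\le n-1).
\]
In $E_a$ or $O_a$, the term containing $a_{j+1}$ is $-t/x_j$ times the term containing $a_{j-1}$. When these ratios are well separated, they locate the zeros. The sign argument below goes back to Hutchinson~\cite{Hu}; see also~\cite{Ku}.

\begin{lemma}[Zeros from coefficient ratios]\label{lem:zeros}
Let $a$ have degree $n\ge2$ and positive coefficients. Suppose that $x_j\le\delta x_{j+2}$ for $1\le j\le n-3$, where $0<\delta\le1/100$, and put $C=1+5\delta$. Then~\eqref{eq:factor} holds with positive numbers $r_j$ satisfying $r_j<r_{j+2}$. If $\hat a_0=a_0$, $\hat a_1=a_1$ and $\hat a_{j+1}=\hat a_{j-1}/r_j$, then
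\begin{equation}\label{eq:hat}
\hat a_j\le a_j\le C\hat a_j\quad(0\le j\le n),\qquad x_j/C\le r_j\le Cx_j\quad(1\le j\le n-1).
\end{equation}
\end{lemma}

\begin{proof}
Let $f=\sum_{k=0}^m f_k(-t)^k$ be $E_a$ or $O_a$. Put $c_k=f_{k-1}/f_k$, with $c_0=0$ and $c_{m+1}=\infty$. For $2c_k\le t\le c_{k+1}/2$, $t>0$, the terms of $f$ alternate in sign and decrease in modulus on both sides of the $k$th term. Its neighbors have relative sizes $c_k/t$ and $t/c_{k+1}$. Each is at most $1/2$ and their product is at most $\delta$, so their sum is less than $1$. Hence $f(t)$ has sign $(-1)^k$.

It follows that the $m$ zeros of $f$ satisfy $\rho_k\in(c_k/2,2c_k)$, and so $\rho_k\le4\delta\rho_{k+1}$. In Vieta's formula
\[
f_k=f_0\sum_{h_1<\dots<h_k}(\rho_{h_1}\cdots\rho_{h_k})^{-1},
\]
a summand with $\sum_i(h_i-i)=N$ is at most $(4\delta)^N$ times the first one. The numbers $h_i-i$ form a partition of $N$, so for $N\ge1$ there are at most $2^{N-1}$ such summands. Thus
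\[
1\le \frac{f_k\,\rho_1\cdots\rho_k}{f_0}\le1+\frac{4\delta}{1-8\delta}\le C .
\]
This is the first part of~\eqref{eq:hat}. The second follows from $r_j=\hat a_{j-1}/\hat a_{j+1}$.
\end{proof}

\begin{theorem}[Counterexamples in every order $n\ge10$]\label{thm:neg}
Let $n\ge10$. There are a Hurwitz box~\eqref{eq:box} with rational endpoints, $l_n=u_n=1$ and $l_j<u_j$ for all $j<n$, and $n+2$ fixed pairs $(a,\omega)$, each consisting of a Kharitonov vertex and a positive frequency, with the following property. Every nonzero real polynomial $b$ of degree at most $n$ satisfies
\[
\Ree\frac{b(\ii\omega)}{a(\ii\omega)}<0
\]
for at least one of these pairs. In particular, twelve pairs suffice for $n=10$.
\end{theorem}

\begin{theorem}[Synthesis for wide interior intervals]\label{thm:pos}
Let $\bx$ be a Hurwitz box~\eqref{eq:box} of order $n\ge1$ such that
\begin{equation}\label{eq:wide}
l_j/u_j\le1/10\qquad(1\le j<n).
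\end{equation}
Then some real polynomial $b$ of exact degree $n$ satisfies $\Ree[b(\ii\omega)/a(\ii\omega)]>0$ for all $a\in\bx$ and all $\omega\in\R$.
\end{theorem}

\begin{remark}[Relation to the original statements]
These theorems contain Theorems~2.2 and~2.3 of~\cite{Xu}, respectively. As there, Theorem~\ref{thm:pos} assumes nothing about the widths of the two end intervals or about the stability margin. The count $n+2$ is not new: Xin and Pan~\cite[Proposition~4.6]{XP} show that it is the least size of such a certificate and can always be attained when one exists.
\end{remark}

\section{Counterexamples for All Orders $n\ge10$}\label{sec:neg}

We define a box depending on a parameter $\e$ and check its stability (Lemma~\ref{lem:stable}). We then compute the limits of $n+2$ pairings as $\e\to0$ (Proposition~\ref{prop:forms}) and show that they cannot all be nonnegative on a nonzero numerator.

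\subsection{The Box and Its Stability}

Fix $n\ge10$, let $0<\e\le1/100$, and put $\theta=1-10\e$. Define the box $\bx_\e$ and scales $\beta_j$ by
\begin{equation}\label{eq:data}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
j&0,\,9&1,\,8&2,\,7&3,\,6&4,\,5&j\ge10\\\hline
a_j&[\e^9,\theta\e^6]&[\e^5,\theta\e^4]&\e^2&\e&[1,\theta/\e]&\e^{(j-6)^2}\\
\beta_j&\e^7&\e^4&\e^3&\e&1&\e^{(j-7)^2}
\end{array}
\end{equation}
The one-point intervals will be widened, and the box made monic, at the end.

\begin{lemma}[Stability]\label{lem:stable}
The box $\bx_\e$ is Hurwitz.
\end{lemma}

\begin{proof}
For $a\in\bx_\e$ we have
\[
x_1\in[\e^7,\theta\e^4],\quad x_2\in[\e^4,\theta\e^3],\quad x_3\in[\e^3/\theta,\e^2],\quad x_4\in[\e^2/\theta,\e].
\]
The ranges of $x_8,x_7,x_6,x_5$ are the reciprocals of these four. The remaining ratios, as far as they exist, satisfy
\begin{equation}\label{eq:xtail}
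x_9\in[\e^{-11},\theta\e^{-12}],\qquad x_{10}\in[\e^{-16},\theta\e^{-19}],\qquad x_j=\e^{24-4j}\quad(j\ge11).
\end{equation}
Thus $x_j\le\theta x_{j+1}$ and $x_j\le\e x_{j+2}$ throughout. Lemma~\ref{lem:zeros} with $\delta=\e$ gives
\[
r_j/r_{j+1}\le(1+5\e)^2(1-10\e)<1,
\]
and the Hermite--Biehler theorem applies.
\end{proof}

\subsection{The Limiting Tests}

Write the numerator as $b(s)=\sum_{j=0}^n\beta_jz_js^j$ with $z\in\R^{n+1}$, and set $z_{n+1}=0$. A \emph{test} is a Kharitonov vertex $a$ together with a point $t>0$. Its pairing $\pair_{a,b}(t)$ is a linear form in $z$.

\begin{proposition}[Limiting forms]\label{prop:forms}
There are $n+2$ tests on $\bx_\e$ whose pairings, after division by positive numbers independent of $z$, converge as $\e\to0$ to
\begin{align*}
L_1&=z_1-z_0, & L_1'&=z_8-z_9-z_{10},\\
L_2&=z_0+z_1-z_2, & L_2'&=z_9+z_8-z_7,\\
L_3&=-z_1-z_2+z_3+z_4, & L_3'&=-z_8-z_7+z_6+z_5,\\
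L_4&=-2z_1+3z_2+6z_3-9z_4, & L_4'&=-2z_8+3z_7+6z_6-9z_5,\\
L_5&=z_4-z_3, & L_5'&=z_5-z_6,\\
L_0&=z_4+z_5, & M_k&=z_k-z_{k+1}\quad(10\le k\le n).
\end{align*}
\end{proposition}

\begin{proof}
By~\eqref{eq:data},
\begin{align*}
E_a&=a_0-\e^2t+a_4t^2-\e t^3+a_8t^4-\cdots, &
E_b&=\e^7z_0-\e^3z_2t+z_4t^2-\e z_6t^3+\e^4z_8t^4-\cdots,\\
O_a&=a_1-\e t+a_5t^2-\e^2t^3+a_9t^4-\cdots, &
O_b&=\e^4z_1-\e z_3t+z_5t^2-\e^3z_7t^3+\e^7z_9t^4-\cdots.
\end{align*}
At each test we keep, in each of these four sums, the terms of lowest order in $\e$. The terms not displayed are governed by~\eqref{eq:xtail} and by
\begin{equation}\label{eq:btail}
\beta_8/\beta_{10}=\e^{-5},\qquad\beta_9/\beta_{11}=\e^{-9},\qquad\beta_{j-1}/\beta_{j+1}=\e^{28-4j}\quad(j\ge11).
\end{equation}
For $t=O(\e^{-4})$, they all have higher order than the last displayed term of their sum. The same holds at $t=\e^{-5}$, except for the term containing $z_{10}$, whose effect is to replace $z_8$ by $z_8-z_{10}$.

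\emph{Step 1: Low and central frequencies.}
Substitution gives the table below. An entry $\e^pf$ stands for $\e^p(f+O(\e))$, uniformly for $\|z\|\le1$ and $1/2\le v\le2$. In particular, $\theta$ has been replaced by $1$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ccc|cccc}
\toprule
m&a&t&E_a&E_b&tO_a&O_b\\
\midrule
0&a^{(0)}&1&1&z_4&1&z_5\\
1&a^{(0)}&\e^5&-\e^7&\e^7z_0&\e^{10}&\e^4z_1\\
2&a^{(1)}&\e^4v&\e^6(1-v)&\e^7(z_0-vz_2)&\e^9v(1-v)&\e^4z_1\\
3&a^{(2)}&\e^3v&\e^5v(v-1)&\e^6v(vz_4-z_2)&\e^7v(1-v)&\e^4(z_1-vz_3)\\
4&a^{(3)}&3\e^3&-3\e^5&3\e^6(3z_4-z_2)&-6\e^7&\e^4(z_1-3z_3)\\
5&a^{(3)}&2\e^2&2\e^4&4\e^4z_4&4\e^5&-2\e^3z_3\\
\bottomrule
\end{array}
\]
With the same convention, the pairings in rows $0,1,4,5$ are $L_0$, $\e^{14}L_1$, $3\e^{11}L_4$ and $8\e^8L_5$. Those in rows $2$ and $3$ are
\[
\e^{13}\bigl[(1-v)(z_0+vz_1-vz_2)+O(\e)\bigr],\qquad
\e^{11}\bigl[v(v-1)(-z_1-vz_2+vz_3+v^2z_4)+O(\e)\bigr].
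\]
Take $v=1-\sqrt\e$ in row $2$ and $v=1+\sqrt\e$ in row $3$. After division by $\sqrt\e$, the two brackets tend to $L_2$ and $L_3$.

\emph{Step 2: Reflected frequencies.}
For polynomials of degree at most nine, put $a^*(s)=s^9a(1/s)$. Then $E_{a^*}(1/t)=t^{-4}O_a(t)$ and $O_{a^*}(1/t)=t^{-4}E_a(t)$, so
\[
\pair_{a^*,b^*}(1/t)=t^{-9}\,\pair_{a,b}(t).
\]
In degrees at most nine, the data~\eqref{eq:data} are invariant under $j\mapsto9-j$. This reflection fixes $a^{(0)}$ and $a^{(2)}$ and exchanges $a^{(1)}$ and $a^{(3)}$. Apply it to rows $1,\dots,5$, replacing $t$ by $1/t$. The displayed terms then give $L_1,\dots,L_5$ with $z_{9-j}$ in place of $z_j$. The first of these five tests has $t=\e^{-5}$, so $z_8$ becomes $z_8-z_{10}$ there. The other four have $t=O(\e^{-4})$. We obtain $L_1',\dots,L_5'$.

\emph{Step 3: The remaining coefficients.}
For $10\le k\le n$, take $a=a^{(0)}$ and $t=\e^{26-4k}$. At this vertex $a_j=\e^{(j-6)^2}=\beta_{j+1}$ for $9\le j\le n$, and $x_j=\e^{24-4j}$ for $10\le j<n$. Hence $x_j\le\e^2t$ for $j\le k-1$ and $x_j\ge t/\e^2$ for $j\ge k$. The dominant terms of $E_a$ and $O_a$ are therefore those with indices $k-1$ and $k$. By~\eqref{eq:data} and~\eqref{eq:btail}, the ratios $\beta_{j-1}/\beta_{j+1}$ obey the same two bounds for $j\le k$ and $j\ge k+1$, respectively. So the lowest-order terms of $E_b$ and $O_b$ have indices $k$ and $k+1$. Since $a_k\beta_k=a_{k-1}\beta_{k+1}=\beta_k\beta_{k+1}$, we get
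\[
\pair_{a,b}(t)=\beta_k\beta_{k+1}t^k\bigl(z_k-z_{k+1}+O(\e)\bigr).\qedhere
\]
\end{proof}

\subsection{The Positive Dependence and Proof of Theorem~\ref{thm:neg}}

\begin{lemma}[Limiting obstruction]\label{lem:obstruction}
If all the forms in Proposition~\ref{prop:forms} are nonnegative at $z$, then $z=0$.
\end{lemma}

\begin{proof}
We have $5L_1+5L_2+4L_3+3L_4=22z_3-23z_4$ and $\sum_kM_k=z_{10}$. Therefore
\begin{equation}\label{eq:identity}
\begin{aligned}
5L_1+5L_2+4L_3+3L_4+22L_5&=-z_4,\\
5\textstyle\sum_kM_k+5L_1'+5L_2'+4L_3'+3L_4'+22L_5'&=-z_5 .
\end{aligned}
\end{equation}
Adding both lines to $L_0=z_4+z_5$ gives zero, so every form vanishes at $z$. Then $z_4=0$ by~\eqref{eq:identity}, and $z_3=0$ by $L_5=0$. Next, $L_3=L_4=0$ gives $z_1=z_2=0$, and $L_1=0$ gives $z_0=0$. The equations $M_k=0$ give $z_n=\dots=z_{10}=0$. The primed forms now give $z_5=\dots=z_9=0$ in the same way as the unprimed ones.
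\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:obstruction}, the minimum of the $n+2$ limiting forms is negative on the unit sphere of $\R^{n+1}$. By compactness, this property survives small perturbations of the forms. Proposition~\ref{prop:forms} thus provides a rational $\e$ for which every nonzero $b$ of degree at most $n$ has a negative pairing at one of the $n+2$ tests.

Fix this $\e$ and the test frequencies. Replace each one-point interval $\{l_j\}$ with $j<n$ by $[l_j,l_j+\eta]$, where $\eta>0$ is rational. For small $\eta$ the box is still Hurwitz, because $\bx_\e$ is a compact subset of the open set of Hurwitz polynomials of degree $n$. Each coefficient of a Kharitonov vertex moves by at most $\eta$, so for small $\eta$ the tests also keep their property. Finally, divide the box by its leading coefficient, a fixed positive rational number, and apply~\eqref{eq:pair}.
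\end{proof}

\section{All-Order Synthesis for Endpoint Ratios at Most $1/10$}\label{sec:pos}

For $n=1$, Theorem~\ref{thm:pos} holds with $b=1+s$, whose pairing is $a_0+a_1t$. Throughout this section, $n\ge2$ and $\bx$ is a Hurwitz box satisfying~\eqref{eq:wide}.

\subsection{Scale Separation and the Candidate Numerators}

The next inequality is classical, being the nonnegativity of a $2\times2$ minor of the Hurwitz matrix~\cite{Asner}. It is also the starting point in~\cite{Xu}. We include a short proof.

\begin{lemma}[Monotone ratios]\label{lem:ratios}
If $a$ is Hurwitz of degree $n$ with positive coefficients, then $x_1\le x_2\le\dots\le x_{n-1}$.
\end{lemma}

\begin{proof}
We show by induction on $n$ that $\Delta_j(a)=a_ja_{j+1}-a_{j-1}a_{j+2}\ge0$ for all $j$. This is trivial for $n\le2$. In Routh's reduction, $a_{2k+1}=d_{2k}$ and $a_{2k}=d_{2k-1}+cd_{2k}$. Hence
\[
\Delta_j(a)=\Delta_{j-1}(d)\quad(j\text{ odd}),\qquad
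\Delta_j(a)=\Delta_{j-1}(d)+c\,(d_j^2-d_{j-2}d_{j+2})\quad(j\text{ even}).
\]
The last bracket is nonnegative, since either $d_{j-2}d_{j+2}=0$ or the induction hypothesis gives $x_{j-1}(d)\le x_{j+1}(d)$.
\end{proof}

Put
\[
T_j=l_j/u_{j+2}\quad(1\le j\le n-2),\qquad \kappa_i=l_{i+1}/u_{i+2}\quad(0\le i\le n-2).
\]
Lemma~\ref{lem:ratios}, applied to $a^{(j)}$, gives $u_{j-1}/l_{j+1}\le T_j$. Thus $x_j\le T_j\le x_{j+1}$ for every $a\in\bx$. Together with~\eqref{eq:wide}, it also gives
\begin{equation}\label{eq:kappa}
\kappa_{j-1}\kappa_j=T_j\frac{l_{j+1}}{u_{j+1}}\le\frac{T_j}{10}\quad(1\le j\le n-2),\qquad
\kappa_{j-1}\kappa_j\ge\frac{u_{j-1}}{u_{j+1}}\ge10\,T_{j-1}\quad(2\le j\le n-2).
\end{equation}
Consequently $T_j\ge100\,T_{j-1}$ and $x_j\le x_{j+2}/100$. So Lemma~\ref{lem:zeros} applies to every $a\in\bx$ with $C=1.05$. By the Hermite--Biehler theorem, the zeros it provides satisfy $r_1<\dots<r_{n-1}$.

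Let $Y=\prod_{i=0}^{n-2}[\frac23\kappa_i,\frac32\kappa_i]$. For $y\in Y$ put
\[
\sigma_j=y_{j-1}y_j\quad(1\le j\le n-2),\qquad\sigma_{n-1}=5u_{n-2}/l_n,
\]
and define a real polynomial $b$ of exact degree $n$ by
\begin{equation}\label{eq:b}
E_b(t)=\prod_{j\text{ odd}}(1-t/\sigma_j),\qquad O_b(t)=\frac1{y_0}\prod_{j\text{ even}}(1-t/\sigma_j).
\end{equation}
Here and below, sums and products over zeros have indices in $\{1,\dots,n-1\}$. With $\mu=9/40$, the bounds~\eqref{eq:kappa} and~\eqref{eq:hat} and the choice of $\sigma_{n-1}$ give, for all $y\in Y$ and $a\in\bx$,
\begin{equation}\label{eq:sep}
\sigma_j\le\mu T_j,\qquad r_j\le CT_j,\qquad
\frac1{\sigma_{j+1}}\le\frac\mu{T_j},\qquad\frac1{r_{j+1}}\le\frac C{T_j}\qquad(1\le j\le n-2).
\end{equation}
In particular, the $\sigma_j$ increase. We also set $\sigma_0=r_0=0$.

\subsection{A Monotone Quotient on Each Frequency Band}

Fix $y\in Y$ and $0\le i\le n-2$, and consider the band $\sigma_i\le t<\sigma_{i+1}$. There $(-1)^{\lceil i/2\rceil}E_b\ge0$ and $(-1)^{\lfloor i/2\rfloor}O_b\ge0$. So the coefficient of $a_j$ in~\eqref{eq:pair} is nonnegative for $j\equiv i,i+1\pmod4$ and nonpositive otherwise. Hence
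\begin{equation}\label{eq:min}
\min_{a\in\bx}\pair_{a,b}(t)=\pair_{a^{(i)},b}(t)\qquad(\sigma_i\le t<\sigma_{i+1}).
\end{equation}

Let $r_j$ and $\hat a_j$ now refer to $a=a^{(i)}$. Define
\[
\phi_j(t)=\begin{cases}
(1-\sigma_j/t)(1-r_j/t),&j<i,\\
1-\sigma_i/t,&j=i,\\
1-t/\sigma_{i+1},&j=i+1,\\
(1-t/\sigma_j)(1-t/r_j),&j>i+1
\end{cases}
\qquad(1\le j\le n-1),
\]
and
\[
U=\prod_{j-i\text{ even}}\phi_j,\qquad V=\prod_{j-i\text{ odd}}\phi_j,\qquad
G_i=\frac{\hat a_{i+1}}{\hat a_{i+2}}\,\frac UV .
\]
Choose the node $\tau_i=r_{i+1}$ if $i\ge1$, and $\tau_0=0$. It lies in $[r_i,r_{i+1}]$ and does not depend on $y$.

\begin{lemma}[Band quotient]\label{lem:band}
On the band $[\sigma_i,\sigma_{i+1})$ the following hold.
\begin{enumerate}
\item[(i)] The pairing $\pair_{a^{(i)},b}(t)$ has the sign of $(r_{i+1}-t)\,y_i+(t-r_i)\,G_i(t)$.
\item[(ii)] The function $G_i$ is nonnegative and strictly increasing.
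\item[(iii)] The node $\tau_i$ belongs to the band, and $\frac23\kappa_i\le G_i(\tau_i)\le\frac32\kappa_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zeros with indices other than $i$ and $i+1$ are controlled by
\[
A=\sum_{j<i}(\sigma_j+r_j),\qquad B=\sum_{j>i+1}\Bigl(\frac1{\sigma_j}+\frac1{r_j}\Bigr).
\]
Sum~\eqref{eq:sep}, using $T_j\ge100\,T_{j-1}$ and $\frac{100}{99}(\mu+C)<1.3$. This gives $A\le1.3\,T_{i-1}$ and $B\le1.3/T_{i+1}$ whenever the respective sum is nonempty. It follows that
\begin{equation}\label{eq:AB}
A\le0.3\,\sigma_i,\qquad B\le0.3/\sigma_{i+1},\qquad\text{and, if }i\ge1,\quad A/T_i+BT_i\le0.026 .
\end{equation}
In particular, every $\phi_j$ is positive on the band, except that $\phi_i(\sigma_i)=0$ when $i\ge1$. Thus $V>0$, and $G_i$ is continuous and nonnegative there.

(i) Multiply out $E_aE_b$ and $tO_aO_b$ using~\eqref{eq:factor} and~\eqref{eq:b}. For each $j\le i$, write
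\[
(1-t/r_j)(1-t/\sigma_j)=\frac{t^2}{r_j\sigma_j}\,(1-r_j/t)(1-\sigma_j/t).
\]
Since $r_j=\hat a_{j-1}/\hat a_{j+1}$ and $\sigma_j=y_{j-1}y_j$, the constants telescope. The two products become, in an order depending on the parity of $i$,
\[
\frac{\hat a_i\,t^i}{y_0\cdots y_{i-1}}\Bigl(1-\frac t{r_{i+1}}\Bigr)V
\qquad\text{and}\qquad
\frac{\hat a_{i+1}\,t^i}{y_0\cdots y_i}\,(t-r_i)\,U .
\]
As $\hat a_i/r_{i+1}=\hat a_{i+2}$, their sum is the expression in~(i) multiplied by $\hat a_{i+2}t^iV/(y_0\cdots y_i)$. This factor is positive on the band, including at $t=0$ when $i=0$.

(ii) Take the logarithmic derivative inside the band. Each zero $w$ counted in $A$ contributes $\pm w/(t-w)$ to $tG_i'/G_i$, and each zero counted in $B$ contributes $\pm(t/w)/(1-t/w)$. The zeros $\sigma_i$ and $\sigma_{i+1}$ contribute terms of these two shapes with the plus sign. By~\eqref{eq:AB},
\[
\frac{tG_i'(t)}{G_i(t)}\ge\frac{\sigma_i-A}{t-\sigma_i}+\frac{t\,(1/\sigma_{i+1}-B)}{1-t/\sigma_{i+1}}>0 .
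\]

(iii) For $i=0$ we have $U(0)=V(0)=1$. For $i\ge1$ we have $x_{i+1}(a^{(i)})=T_i$, so $T_i/C\le\tau_i\le CT_i$. Then~\eqref{eq:sep} and~\eqref{eq:AB} give
\[
\sigma_i/\tau_i\le\tfrac14,\qquad\tau_i/\sigma_{i+1}\le\tfrac14,\qquad A/\tau_i+B\tau_i\le0.03 .
\]
So $\tau_i$ is in the band. Since $\prod(1-c_k)\ge1-\sum c_k$ for $c_k\in[0,1]$, both $U(\tau_i)$ and $V(\tau_i)$ lie in $[0.72,1]$. In both cases $a_{i+1}/a_{i+2}=\kappa_i$, so $\hat a_{i+1}/\hat a_{i+2}$ is within a factor $C$ of $\kappa_i$ by~\eqref{eq:hat}. The claim follows from $1.05/0.72<3/2$.
\end{proof}

\subsection{The Fixed Point and Proof of Theorem~\ref{thm:pos}}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By Lemma~\ref{lem:band}(iii), the continuous map $y\mapsto(G_i(\tau_i))_{i=0}^{n-2}$ sends the compact convex set $Y$ into itself. Brouwer's theorem gives $y\in Y$ with $G_i(\tau_i)=y_i$ for all $i$. Let $b$ be the corresponding polynomial~\eqref{eq:b}.

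On the $i$th band, the expression in Lemma~\ref{lem:band}(i) equals
\[
(r_{i+1}-\tau_i)\,y_i+(\tau_i-r_i)\,G_i(t)+(t-\tau_i)\bigl(G_i(t)-G_i(\tau_i)\bigr).
\]
All three terms are nonnegative, and the last is positive for $t\ne\tau_i$ by Lemma~\ref{lem:band}(ii). At $t=\tau_i$ the sum is $(r_{i+1}-r_i)y_i>0$. By~\eqref{eq:min}, $\pair_{a,b}(t)>0$ for all $a\in\bx$ and $0\le t<\sigma_{n-1}$.

Finally, let $t\ge\sigma_{n-1}$ and let $a\in\bx$ be arbitrary. Its zeros satisfy $r_{n-1}\le Cu_{n-2}/l_n<\sigma_{n-1}$. Each product $(1-t/r_j)(1-t/\sigma_j)$ is therefore nonnegative, and it is positive for $j<n-1$. So $E_aE_b$ and $tO_aO_b$ are both nonnegative, and at least one is positive. The pairing is thus positive for all $t\ge0$, and~\eqref{eq:pair} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both theorems of~\cite{Xu} follow from elementary arguments once the zeros of the even and odd parts are located by coefficient ratios. Failure in every order $n\ge10$ comes down to the identity~\eqref{eq:identity}. Synthesis under~\eqref{eq:wide} comes down to the monotonicity of $G_i$ and one fixed point. As a consequence, a Hurwitz box~\eqref{eq:box} with no common SPR numerator of degree $n$ has an interior interval with $u_j<10\,l_j$. We have not determined the best constant in~\eqref{eq:wide}. Our counterexamples exist for all sufficiently small rational $\e$ and then $\eta$; Theorem~\ref{thm:neg} does not require numerical values for these parameters, and we have not computed any.

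\end{document}
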